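# THE PRICE OF SPECTRAL FUSION IN MULTI-VIEW TIME-SERIES CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Embedding methods for multi-view clustering fuse the views and replace the unknown partition by an orthonormal matrix. This paper determines how much that replacement loses in the worst case, under the best possible fusion. The target is the pairwise criterion of DTMVC, whose dissimilarity is a sum of $m$ Euclidean distances between states and first differences. Let $c\ge3$ be the number of clusters and $L=\log_2(2c)$. Additive fusion has infinite integrality gap, whatever weights and view kernels it uses. The smallest gap of any fixed kernel is $\Theta(\sqrt{mL})$ for $m\le L$ and $\Theta(L\log(2m/L))$ for $m\ge L$, and an explicit power fusion attains it. For kernels learned from the data without restriction, the smallest gap is $\Theta(\sqrt{L\min\{m,L\}})$. A nonnegative consensus matrix reduces the gap to a universal constant, and it can be rounded to one random partition that serves all views simultaneously. In particular, the Peng–Wei semidefinite relaxation of $k$-means has constant integrality gap. No separation, dimension, or distributional assumption is made.

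## 1 INTRODUCTION

Multi-view time-series clustering seeks one partition of $n$ objects from several sets of trajectories. Given a dissimilarity matrix $D$, the intended problem and the problem solved by an embedding method are

$$\begin{aligned}\text{Discrete:}\quad&\min_{\mathcal P}\ \sum_{P\in\mathcal P}\frac1{|P|}\sum_{i,j\in P}D_{ij},\\ \text{Spectral:}\quad&\min_{H^\top H=I_c}\ \operatorname{Tr}(H^\top KH),\end{aligned}$$

where $\mathcal P$ has $c$ parts and $K$ is built from the views. DTMVC (Anonymous, 2026) forms its dissimilarities by adding unsquared Euclidean distances, one for the states and one for the first differences of each feature. It relaxes the discrete criterion, learns view weights, and couples the embeddings through projection products and an aligned tensor norm. Its theorem establishes stationarity of accumulation points. It does not relate the embedding to any partition.

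Two questions follow. First, does a small spectral value imply that a good common partition exists? Second, if it does not, can a better fusion repair this, and how far? Candidates include new weights, nonlinear combinations of distances, pretrained encoders, and kernels fitted to the sample. An answer to the second question needs lower bounds that apply to all of them.

This paper answers both questions up to universal constants. The contributions are:

- The optimal worst-case gap over all fixed kernels is determined for every $m$ and every $c\ge3$. It changes regime at $m\approx\log c$. It is attained by replacing the sum of distances with a suitable $\ell_p$ norm, whereas the sum itself has infinite gap.
- The value of learning the kernel is determined. Unrestricted learning saves exactly a factor of order $\log(2+m/\log c)$. Tuning a rule that combines the component distances saves at most a constant when $m\le c$.
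- Nonnegativity of the consensus matrix removes all dependence on $m$ and $c$. The resulting constant-factor rounding holds for every view at once.

## 2 RELATED WORK

**Spectral and multi-view relaxations.** The trace relaxation is due to Zha et al. (2001), and Dhillon et al. (2004) developed its kernel form. Drineas et al. (2004) obtain a 2-approximation by solving $k$-means after spectral projection, which does not bound the relaxed value from below. Multi-view variants couple embeddings (Kumar et al., 2011) or optimize kernel weights (Liu, 2023). Sharp multi-view guarantees are available in random spiked models (Yang et al., 2026). The program of Peng & Wei (2007) is exact on suitably separated data (Awasthi et al., 2015). I know of no earlier constant bound on its worst-case gap, and of no earlier determination of the best gap over all kernels. Much smaller approximation ratios for $k$-means are known by other methods (Anand et al., 2026). The subject here is the strength of the relaxations.

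**Geometric and rounding tools.** Ball (1992) bounds eigenvalues of distance matrices by point separation. Lifshits et al. (2006) relate fractional Brownian fields to the geometry of general measures in fixed dimension. These are the closest analytic precedents, and they concern prescribed kernels.

Several ideas in the proofs are borrowed. Determinantal sampling and its Cauchy–Binet analysis come from column selection (Deshpande et al., 2006; Belhadji et al., 2020). Decomposing a power into compactly supported pieces follows Fefferman & de la Llave (1986), and comparing $\ell_1^m$ with $\ell_p^m$ for $p$ near one follows Lee & Naor (2004). Projection to $O(\log c)$ dimensions followed by localization appears in Lee et al. (2014). Gluing scales by mass radii resembles Krauthgamer et al. (2005). Algorithm 1 adapts Charikar et al. (2002). Group averaging and Fourier analysis on the cube are standard in metric embedding theory (Khot & Naor, 2006).

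## 3 PROPOSED METHOD

**Notation.** For matrices, $\le$ is entrywise, $\preceq$ is the semidefinite order, and $\langle\cdot,\cdot\rangle$ is the Frobenius product. The symbols $\lesssim$ and $\asymp$ hide universal constants. Throughout, $n>c\ge3$, $L=\log_2(2c)$, and $D(i,S)=\min_{j\in S}D_{ij}$.

A function has *negative type* if it equals $\|\Phi(x)-\Phi(x')\|^2$ for some Hilbert-valued map $\Phi$. These are exactly the dissimilarities induced by positive semidefinite kernels or by encoders. They are closed under nonnegative combinations and under entrywise powers $\theta\in(0,1]$ (Schoenberg, 1938).

### 3.1 Clustering Criterion and Relaxation

An object is a point $x=(x^1,\dots,x^m)$ of $\mathcal X_m=(\ell_2)^m$. Set

$$d_a(x,x')=\|x^a-x'^a\|,\qquad D=\sum_{a=1}^m d_a. \tag{1}$$

Then $D$ has negative type. A dataset $X$ is a finite list of objects, with repetitions allowed.

With its normalizing constants held fixed, any weighted sum of the DTMVC dissimilarities has the form (1), where $m$ is at most twice the number of features. Conversely, one feature can realize any finite Euclidean configuration. Indeed, if a trajectory of odd length vanishes at all odd times, its first differences have norm $\sqrt2$ times that of its states.

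Let $Z_{\mathcal P}$ be the projector onto vectors constant on the parts of $\mathcal P$. The discrete criterion is $\operatorname{cost}_D(\mathcal P)=\langle D,Z_{\mathcal P}\rangle$. Write $\mathrm{OPT}_c$ for its minimum over partitions with $c$ parts. Define

$$\mathcal Z_c=\{Z:0\preceq Z\preceq I,\ Z\mathbf 1=\mathbf 1,\ \operatorname{Tr}Z=c\},\qquad \mathrm{SR}_c(K)=\min_{Z\in\mathcal Z_c}\langle K,Z\rangle. \tag{2}$$

Call $H$ *admissible* if $H^\top H=I_c$ and $\mathbf 1\in\operatorname{col}H$. By the Ky Fan principle, the minimum in (2) is attained at $HH^\top$ for an admissible $H$. Dropping the constant vector, as DTMVC does, can only lower the value.

### 3.2 Classes of Fusion

A *surrogate* is a symmetric $K\le D$. This normalization ensures that no partition is overcharged, so $\mathrm{SR}_c(K)\le\mathrm{OPT}_c$. For data with $\mathrm{OPT}_c>0$, let

$$\operatorname{gap}(X,K)=\mathrm{OPT}_c/\mathrm{SR}_c(K),$$

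with value $\infty$ if $\mathrm{SR}_c(K)\le0$. Table 1 defines five optimal worst-case gaps.

**Table 1:** Classes of surrogates.

| Gap | Definition | Allowed $K\le D$ |
|---|---|---|
| $G_{\rm add}$ | $\sup_X\inf_K\operatorname{gap}$ | $\sum_vK_v$, where $K_v$ has negative type and depends only on view $v$ |
| $G_{\rm fix}$ | $\inf_K\sup_X\operatorname{gap}$ | any function of negative type on $\mathcal X_m$ |
| $G_{\rm rule}$ | $\sup_X\inf_K\operatorname{gap}$ | any $\varphi(d_1,\dots,d_m)$ of negative type on $\mathcal X_m$ |
| $G_{\rm learn}$ | $\sup_X\inf_K\operatorname{gap}$ | any $n\times n$ matrix of negative type |
| $G_{\rm free}$ | $\sup_X\inf_K\operatorname{gap}$ | any symmetric $n\times n$ matrix |

For $G_{\rm add}$, the components are grouped into at least two views. For $G_{\rm fix}$ and $G_{\rm rule}$, the inequality $K\le D$ holds on all of $\mathcal X_m$. In every class except the fixed one, $K$ is chosen after seeing the data.

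### 3.3 Three Constructions

**Power fusion.** Set

$$K_\theta=\Big(\sum_a d_a^{1/\theta}\Big)^{\theta},\qquad \theta_\star=1-\frac1{\max\{2,\log_2(m/L)\}}. \tag{3}$$

For $\frac12\le\theta<1$, Schoenberg's theorem, applied twice, shows that $K_\theta$ has negative type. Also $K_\theta\le D\le m^{1-\theta}K_\theta$.

**Learned kernel.** Let $\mathcal K$ be the compact convex set of negative-type matrices $K\le D$, and let $\operatorname{val}(Z)=\max_{K\in\mathcal K}\langle K,Z\rangle$. The minimax theorem gives

$$\max_{K\in\mathcal K}\mathrm{SR}_c(K)=\min_{Z\in\mathcal Z_c}\operatorname{val}(Z). \tag{4}$$

**Nonnegative consensus.** The supremum of $\langle K,Z\rangle$ over all symmetric $K\le D$ is $\langle D,Z\rangle$ if $Z\ge0$, and is infinite otherwise. Since $\mathcal Z_c$ is compact and convex, the minimax theorem gives

$$\sup_{K\le D}\mathrm{SR}_c(K)=\min\{\langle D,Z\rangle:Z\in\mathcal Z_c,\ Z\ge0\}. \tag{5}$$

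The right-hand side is the Peng–Wei program.

## 4 OPTIMIZATION

### 4.1 Rounding Steps

Each construction selects a set $S$ of at most $c$ prototypes. Objects are assigned to their nearest prototype under $D$, and parts are split arbitrarily until there are $c$ of them.

**Rounding an embedding.** Given an admissible $H$, draw $S$ of size $c$ with probability $\det(H_S)^2$, where $H_S$ consists of the rows indexed by $S$.

**Rounding a consensus matrix.** Given $Z\in\mathcal Z_c$, let $y_i=Z_{ii}$ and $y(B)=\sum_{i\in B}y_i$. Let $e_{ij}=\sqrt{D_{ij}}$, which is a pseudometric. For $0<\mu\le1$, define

$$\rho_i(\mu)=\min\{r\ge0:y\{j:e_{ij}\le r\}\ge\mu\},\qquad f_i=\int_0^\infty\big(1-y\{j:D_{ij}\le s\}\big)_+\,ds. \tag{6}$$

Run Algorithm 1 with $r_i=\rho_i(1/2)$ for problem (4), and with $r_i=\sqrt{2f_i}$ for problem (5).

> **Algorithm 1** Prototype Selection
>
> **Input:** radii $r_i$ with $y\{j:e_{ij}\le r_i\}\ge1/2$. **Output:** $S$ with $|S|\le c$.
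>
> 1. Scan the objects by nondecreasing $r_i$. If some previously selected $t$ has $e_{it}\le2r_i$, set $\pi(i)=t$. Otherwise select $i$ and set $\pi(i)=i$.
> 2. Let $T$ be the selected set. If $|T|\le c$, return $T$.
> 3. Link each $t\in T$ to its nearest other member, at distance $\delta_t$ under $e$. Break ties by a fixed order on pairs. Two-color the resulting forest.
> 4. Let $s=|T|-c$. Among the $2s$ members with smallest $|\pi^{-1}(t)|\delta_t^2$, delete $s$ of one color. Return the remaining members of $T$.

### 4.2 Optimal Gaps and Computational Cost

**Theorem 1.** *Let $m\ge1$ and $c\ge3$, and put*

$$\Lambda=\sqrt{L\min\{m,L\}},\qquad \Lambda^+=\Lambda\log_2(2+m/L).$$

*(a) With at least two views, $G_{\rm add}=\infty$.*

*(b) $G_{\rm fix}\asymp\Lambda^+$, and $K_{\theta_\star}$ attains this order. For every admissible $H$, determinantal rounding gives*

$$\mathbb E\operatorname{cost}_D(\mathcal P)\lesssim\Lambda^+\operatorname{Tr}(H^\top K_{\theta_\star}H).$$

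*(c) If $m\le c$, then $G_{\rm rule}\asymp\Lambda^+$.*

*(d) $G_{\rm learn}\asymp\Lambda$.*

*(e) $1\le G_{\rm free}\le160$.*

Part (b) does not require $H$ to be optimal. It applies to any admissible embedding, including one produced with tensor regularization. The arguments for (d) and (e) extend beyond (1).

**Corollary 1.** *(i) For every $Z\in\mathcal Z_c$ with $Z\ge0$, there is a random partition into $c$ parts, whose law depends only on $Z$, such that*

$$\mathbb E\operatorname{cost}_{D'}(\mathcal P)\le160\langle D',Z\rangle\quad\text{for every }D'\text{ of negative type}.$$

*In particular, the Peng–Wei relaxation of $k$-means has gap at most $160$.*

*(ii) Every finite Euclidean point set has a 1-Lipschitz Euclidean image whose squared PCA residual, after $c-1$ components, is $\gtrsim1/L$ times the optimal $k$-means cost of the original points with $c$ clusters. The order $1/L$ is optimal.*

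The proofs are in Appendix B. Given the component distances, power fusion needs $O(mn^2)$ operations and one eigendecomposition before sampling. Problems (4) and (5) are semidefinite programs of polynomial size. Algorithm 1, including its radii, takes $O(n^2\log n)$ operations.

## 5 HARD INSTANCES

The lower bounds use three families. Let $N$ be the power of two in $[8L,16L)$, and let $\epsilon=2^{-10}$.

**Square.** Two scalar coordinates, in different views, take the four values $(z_1,z_2)\in\{0,1\}^2$. Add $c-3$ further distinct objects. The indicator spaces of the two views span only three dimensions on the square, although their common refinement has four parts. The coupling terms of DTMVC cannot detect this, because they are constant over all consensus points $F_1=\dots=F_V=H$ with identity alignments.

**Cube.** The data are all of $\{0,1\}^N$. The coordinates are spread as evenly as possible over $m'=\min\{m,N\}$ components.

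**Dyadic cubes.** Let $M$ be a power of two with $N\le M\le m$. Give each of $M$ components one binary coordinate, so that $D$ is the Hamming distance on $\{0,1\}^M$. Split each dyadic interval $J\subseteq[M]$ of length at least $N$ into equal consecutive blocks $J_1,\dots,J_N$, and set

$$Q_J=\Big\{\sum_{l=1}^Nz_l\mathbf 1_{J_l}:z\in\{0,1\}^N\Big\}. \tag{7}$$

A useful kernel must put weight on high frequencies in each $Q_J$. The constraint $K\le D$ gives it a single budget for all scales. This produces the factor $\log(m/L)$.

## 6 CONCLUSION

The worst-case strength of spectral multi-view clustering is governed by the class of fusion allowed. Additive fusion has no multiplicative guarantee, and power fusion is optimal among fixed kernels. Learning the kernel removes one logarithmic factor, while nonnegative consensus gives a constant gap.

The constants have not been optimized, and no empirical claim is made. The triadic loss of DTMVC is outside the analysis. The order of $G_{\rm rule}$ for $m$ much larger than $c$ remains open.

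## A BASIC ESTIMATES

### A.1 Trace Identities

Let $K_{ij}=\sum_l(g_l(i)-g_l(j))^2$, where the sum may be an integral. If $Z$ is symmetric and $Z\mathbf 1=\mathbf 1$, expanding the squares gives

$$\langle K,Z\rangle=2\sum_lg_l^\top(I-Z)g_l. \tag{A.1}$$

Enlarging a projector therefore cannot increase its value. In particular, $\mathrm{SR}_c(K)\le\langle K,\Pi\rangle$ for every projector with $\Pi\mathbf 1=\mathbf 1$ and rank at most $c$. For the same reason, refining a partition cannot increase its cost.

By (A.1), the cost of a partition is twice the sum of squared distances to the cluster means in feature space. Replacing means by prototypes shows that the partition obtained from $S$ satisfies

$$\operatorname{cost}_D(\mathcal P)\le2\sum_iD(i,S). \tag{A.2}$$

If $Z\in\mathcal Z_c$, its principal submatrix on $B$ has norm at most $\min\{1,y(B)\}$. Hence every $g$ supported on $B$ satisfies

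$$g^\top(I-Z)g\ge(1-y(B))_+\|g\|^2. \tag{A.3}$$

For any pseudometric, the radii in (6) satisfy

$$|\rho_i(\mu)-\rho_j(\mu)|\le e_{ij},\qquad y\{j:e_{ij}<\rho_i(\mu)\}<\mu. \tag{A.4}$$

### A.2 Projection and Bump Functions

Let $k=\lceil\log_2(8c)\rceil\le3L$. Let $\Gamma$ have $k$ rows and independent Gaussian entries of mean zero and variance $1/k$. The Chernoff bound $\Pr(\chi_k^2\le tk)\le(te^{1-t})^{k/2}$, at $t=1/16$, gives for $x\ne0$

$$\mathbb E\|\Gamma x\|^2=\|x\|^2,\qquad \Pr\big(\|\Gamma x\|\le\|x\|/4\big)\le2^{-k}\le\frac1{8c}. \tag{A.5}$$

Let $\psi\in L^2(\mathbb R^k)$ be the unit-norm multiple of $\prod_l\cos(\pi\sqrt k\,u_l)$ on the cube $\|u\|_\infty<1/(2\sqrt k)$, extended by zero. Its partial derivatives are orthogonal, each with squared norm $\pi^2k$. The unit vectors $\psi_{r,x}(u)=r^{-k/2}\psi((u-x)/r)$ therefore satisfy

$$\|\psi_{r,x}-\psi_{r,x'}\|^2\le\min\Big\{2,\frac{\pi^2k\|x-x'\|^2}{r^2}\Big\},\qquad \psi_{r,x}\psi_{r,x'}\equiv0\ \text{ if }\|x-x'\|\ge r. \tag{A.6}$$

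## B PROOF OF THEOREM 1

*Proof.* Lemmas 1–4 below supply the upper bounds. Lemmas 5 and 6 supply the lower bounds.

**Part (a).** Take the square with its added objects, so $n=c+1$ and $\mathrm{OPT}_c>0$. Let $b=(-1)^{z_1+z_2}$ on the square and $b=0$ elsewhere. Each $K_v$ ignores at least one of the two coordinates, so $b^\top K_vb=0$. The matrix $Z=I-bb^\top/4$ lies in $\mathcal Z_c$. Since $K$ has zero diagonal, $\langle K,Z\rangle=0$.

**Upper bounds.** Lemma 1, the inequality $D\le m^{1-\theta}K_\theta$, and (A.2) give

$$\mathbb E\operatorname{cost}_D(\mathcal P)\lesssim\frac{m^{1-\theta}L^\theta}{1-\theta}\operatorname{Tr}(H^\top K_\theta H). \tag{T1.1}$$

At $\theta_\star$, the fraction equals $2\sqrt{mL}$ if $m\le4L$, and $2L\log_2(m/L)$ otherwise. Both are $\lesssim\Lambda^+$. This proves the upper bounds in (b) and (c).

Taking $\theta=1/2$ gives $G_{\rm learn}\lesssim\sqrt{mL}$. Lemma 3 and (4) give $G_{\rm learn}\lesssim L$. Thus $G_{\rm learn}\lesssim\Lambda$. Lemma 4 and (5) give (e).

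**Lower bound in (d).** Take the cube. Each component has at most $2N/m'$ coordinates, so $D$ is at least $\sqrt{m'/(2N)}$ times the Hamming distance. By Lemma 5(ii),

$$\mathrm{OPT}_c\ge2^{N-3}\sqrt{Nm'/2}.$$

Let $K\le D$ have negative type, and average it over translations modulo two:

$$\bar K(x,x')=\mathbb E_\zeta K(x\oplus\zeta,x'\oplus\zeta). \tag{T1.2}$$

The result is translation invariant, has negative type, and is at most one on edges. The function $\mathrm{SR}_c$ is concave and invariant under relabeling. Lemma 5, with singleton blocks and $h=\epsilon N$, therefore gives

$$\mathrm{SR}_c(K)\le\mathrm{SR}_c(\bar K)\le2^{N-1}\sum_{|A|>\epsilon N}w_A\le2^{N-1}/\epsilon.$$

Every such $K$ has gap $\gtrsim\sqrt{Nm'}\ge\Lambda$ on this dataset. This proves (d), and also $G_{\rm fix},G_{\rm rule}\gtrsim\Lambda$.

**Lower bound in (b).** If $m<N$, then $\Lambda^+\lesssim\Lambda$ and the preceding bound suffices. Otherwise let $M$ be the largest power of two at most $m$. Suppose a fixed $K$ has gap at most $G<\infty$ on all datasets, and form $\bar K$ on $\{0,1\}^M$ by (T1.2).

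First let $L\ge256$. Each translate $Q_J\oplus\zeta$ has the same optimum as $Q_J$. Apply the gap bound to it, use the projector $\Pi_J$ of Lemma 6, and average over $\zeta$:

$$\mathrm{OPT}_c(Q_J)\le G\,\langle\bar K|_{Q_J},\Pi_J\rangle. \tag{T1.3}$$

Summing over $J$ and using Lemma 6(i) gives $G\gtrsim N(1+\log_2(M/N))\gtrsim\Lambda^+$.

Now let $L<256$, and use the squares of Lemma 6(ii). Add to each translated square $c-3$ objects far from it and from one another. The optimum with $c$ parts is then $\mathrm{OPT}_3(Q_J)$. Extend $\Pi_J$ by the identity on the added objects, which leaves its value unchanged. The same averaging gives $G\ge\frac14\log_2M\gtrsim\Lambda^+$.

**Lower bound in (c).** Let $m\le c$. If $m<N$ or $L<256$, then again $\Lambda^+\lesssim\Lambda$. Otherwise let $M$ be the largest power of two at most $\min\{m,N\sqrt c/2\}$. Then

$$M/N\ge\max\big\{1,\tfrac14\sqrt{m/N}\big\}.$$

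Concatenate all the lists $Q_J$ into one dataset. There are fewer than $2M/N\le\sqrt c$ lists, so $\bigoplus_J\Pi_J$ has rank at most $c$. Refining a partition along the lists does not increase its cost. Hence

$$\mathrm{SR}_c(K)\le\sum_J\langle K|_{Q_J},\Pi_J\rangle,\qquad \mathrm{OPT}_c\ge\sum_J\mathrm{OPT}_c(Q_J).$$

Every allowed rule $K=\varphi(d_1,\dots,d_m)$ is already translation invariant on $\{0,1\}^M$. By Lemma 6(i), all of them have gap $\gtrsim N(1+\log_2(M/N))\gtrsim\Lambda^+$ on this one dataset. □

*Proof of Corollary 1.* The negative-type matrices with entry sum one form a compact convex set. For each such $D'$, Lemma 4 gives a partition with $\langle D',Z_{\mathcal P}-160Z\rangle\le0$. The minimax theorem gives one distribution over partitions for which this holds in expectation for every $D'$. This proves (i).

For (ii), let $D$ be squared Euclidean distance. The members of $\mathcal K$ are the squared distance matrices of 1-Lipschitz images. By (A.1), $\mathrm{SR}_c(K)$ is twice the PCA residual of the image, and $\mathrm{OPT}_c$ is twice the $k$-means cost. Lemma 3 and (4) give the bound. The cube with $m=N$ shows that its order is optimal. □

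**Lemma 1.** *Let $K_{ij}=\|\xi_i-\xi_j\|^{2\theta}$ for Euclidean points $\xi_i$, with $0<\theta<1$. If $H$ is admissible and $S$ is drawn with probability $\det(H_S)^2$, then*

$$\mathbb E\sum_iK(i,S)\le\frac{500L^\theta}{1-\theta}\operatorname{Tr}(H^\top KH).$$

*Proof.* **Step 1. Sets of $c+1$ points.** Rotation invariance of $\Gamma$ and scaling in $r$ give a constant $\kappa>0$ such that

$$\mathbb E\int_0^\infty\|\psi_{r,\Gamma x}-\psi_{r,\Gamma x'}\|^2\,d(r^{2\theta})=\kappa\|x-x'\|^{2\theta}.$$

By (A.5) and (A.6),

$$\kappa\le\int_0^\infty\min\{2,\pi^2k/r^2\}\,d(r^{2\theta})=\frac{2(\pi^2k/2)^\theta}{1-\theta}.$$

Let $b$ have sum zero and be supported on a set $U$ of size $c+1$. Then

$$-\kappa\,b^\top Kb=2\,\mathbb E\int_0^\infty\Big\|\sum_{i\in U}b_i\psi_{r,\Gamma\xi_i}\Big\|^2d(r^{2\theta}).$$

Put $\eta_i=\min_{j\in U\setminus i}\|\Gamma(\xi_i-\xi_j)\|$. For $r\le\eta_i$, the $i$th bump is orthogonal to all the others. The right-hand side is thus at least $2\sum_ib_i^2\,\mathbb E\eta_i^{2\theta}$. A union bound in (A.5) gives $\eta_i^{2\theta}\ge16^{-\theta}K(i,U\setminus i)$ with probability at least $7/8$. Therefore

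$$\sum_{i\in U}b_i^2K(i,U\setminus i)\le16^\theta\kappa\,(-b^\top Kb)\le\frac{500L^\theta}{1-\theta}(-b^\top Kb). \tag{L1.1}$$

**Step 2. Summation.** For $U=\{i_0<\dots<i_c\}$, set $b^U_{i_l}=(-1)^l\det H_{U\setminus i_l}$, with zeros outside $U$. Then $\langle b^U,g\rangle=\det[g,H]_U$ for every $g\in\mathbb R^n$. Admissibility gives $\langle b^U,\mathbf 1\rangle=0$. By Cauchy–Binet,

$$\sum_U\langle b^U,g\rangle^2=\det\big([g,H]^\top[g,H]\big)=g^\top(I-HH^\top)g.$$

Thus $\sum_Ub^U(b^U)^\top=I-HH^\top$. Since $\operatorname{Tr}K=0$,

$$\sum_U-(b^U)^\top Kb^U=\operatorname{Tr}(H^\top KH).$$

The substitution $S=U\setminus i$ also gives

$$\sum_U\sum_{i\in U}(b_i^U)^2K(i,U\setminus i)=\sum_S\det(H_S)^2\sum_{i\notin S}K(i,S).$$

Summing (L1.1) over $U$ proves the lemma. □

In Lemmas 2–4, $D$ is any matrix of negative type and $Z\in\mathcal Z_c$. If $|T|>c$ in Algorithm 1, define

$$B_t=\{j:e_{jt}<\delta_t/2\},\qquad q_t=(1-y(B_t))_+,\qquad W=\sum_iq_{\pi(i)}\delta_{\pi(i)}^2.$$

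Otherwise set $W=0$.

**Lemma 2.** *Algorithm 1 is well defined, and $\sum_iD(i,S)\le8\sum_ir_i^2+4W$.*

*Proof.* Always $e_{i,\pi(i)}\le2r_i$ and $r_{\pi(i)}\le r_i$. This settles the case $|T|\le c$.

Otherwise, distinct $t,t'\in T$ satisfy $e_{tt'}>2\max\{r_t,r_{t'}\}$. Hence $\delta_t>2r_t$ and $q_t\le1/2$. The balls $B_t$ are disjoint and the total mass is $c$, so $\sum_tq_t\ge|T|-c=s$. The numbers $2q_t$ thus lie in $[0,1]$ and sum to at least $2s$. It follows that $2s\le|T|$, and that the $2s$ smallest values of $|\pi^{-1}(t)|\delta_t^2$ sum to at most $2W$.

The links form a forest, because the largest pair on a cycle would be chosen by neither endpoint. All deleted members have one color, so each keeps its nearest neighbor. If $\pi(i)=t$ is deleted, then $D(i,S)\le(2r_i+\delta_t)^2\le8r_i^2+2\delta_t^2$. Otherwise $D(i,S)\le4r_i^2$. Sum over $i$. □

**Lemma 3.** *With $r_i=\rho_i(1/2)$, Algorithm 1 gives $\operatorname{cost}_D(\mathcal P)\lesssim L\operatorname{val}(Z)$.*

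*Proof.* Write $R=\sum_ir_i^2$ and $D_{ij}=\|\xi_i-\xi_j\|^2$.

**Bound for $W$.** Assume $|T|>c$, and let $g_t(i)=(\delta_t/2-e_{it})_+$. Each $g_t$ is 1-Lipschitz for $e$ and is supported on $B_t$. If $i\in B_t$ and $j\in B_{t'}$ with $t\ne t'$, then

$$g_t(i)+g_{t'}(j)\le e_{tt'}-e_{it}-e_{jt'}\le e_{ij}.$$

The Euclidean map $i\mapsto(g_t(i))_t$ is therefore 1-Lipschitz. By (A.1) and (A.3), $2\sum_tq_t\|g_t\|^2\le\operatorname{val}(Z)$.

If $\pi(i)=t$, then $\delta_t\le2g_t(i)+4r_i$, so $\delta_t^2\le8g_t(i)^2+32r_i^2$. Since $q_t\le1/2$,

$$W\le4\operatorname{val}(Z)+16R. \tag{L3.1}$$

**Bound for $R$.** Let $e^\Gamma_{ij}=\|\Gamma(\xi_i-\xi_j)\|$, and let $\tau_i$ be the radius (6) for $e^\Gamma$ with $\mu=3/4$.

Suppose $r_i>0$. The objects with $e_{ij}<r_i$ have mass below $1/2$. By (A.5), those with $e_{ij}\ge r_i$ and $e_{ij}^\Gamma\le r_i/4$ have expected mass at most $1/8$. With probability at least $1/2$ their mass is below $1/4$, and then $\tau_i>r_i/4$. Thus, for all $i$,

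$$\mathbb E\tau_i^2\ge r_i^2/32. \tag{L3.2}$$

For $r\in2^{\mathbb Z}$, let $h_r(\tau)=(\min\{\tau-r,4r-\tau\})_+$. This function is 1-Lipschitz and at most $3r/2$. At each $\tau$, at most two of the $h_r$ are nonzero. If $\tau>0$, the scale with $3r/2\le\tau<3r$ has $h_r(\tau)\ge\tau/3$. Define

$$\Phi_i=\big(h_r(\tau_i)\,\psi_{r,\Gamma\xi_i}\big)_{r\in2^{\mathbb Z}},\qquad\text{so that}\quad\|\Phi_i\|^2\ge\tau_i^2/9.$$

By (A.4) and (A.6), each block of $\Phi_i-\Phi_j$ has norm at most $(1+\frac32\pi\sqrt k)e_{ij}^\Gamma\le6\sqrt k\,e_{ij}^\Gamma$. At most four blocks are nonzero. By (A.5), the matrix $\mathbb E\|\Phi_i-\Phi_j\|^2/(144k)$ therefore belongs to $\mathcal K$.

Fix $\Gamma,r,u$, and consider $g(i)=h_r(\tau_i)\psi_{r,\Gamma\xi_i}(u)$. If $g(i)\ne0$, then $\tau_i>r$, and the support of $g$ lies within projected distance $r$ of $i$. This support has mass below $3/4$. By (A.3), $g^\top(I-Z)g\ge\|g\|^2/4$. Integrate in $u$, sum over $r$, and take expectations. Equations (A.1) and (L3.2) give

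$$144k\operatorname{val}(Z)\ge\frac12\sum_i\mathbb E\|\Phi_i\|^2\ge\frac R{576}.$$

Combine this with (L3.1), Lemma 2, and (A.2). □

**Lemma 4.** *If $Z\ge0$, then $\sum_if_i\le\frac52\langle D,Z\rangle$. With $r_i=\sqrt{2f_i}$, Algorithm 1 gives $\operatorname{cost}_D(\mathcal P)\le160\langle D,Z\rangle$.*

*Proof.* **Step 1. Fractional cost.** Put $\sigma_i=\rho_i(1)$ and $u_{ij}=\sqrt{(\sigma_i^2-D_{ij})_+}$. Evaluating the integral in (6) gives $f_i=\sigma_i^2-\sum_jy_ju_{ij}^2$. Since $Z\succeq0$,

$$Z_{ij}u_{ij}u_{ji}\le\sqrt{y_iy_j}\,u_{ij}u_{ji}\le\tfrac12\big(y_ju_{ij}^2+y_iu_{ji}^2\big).$$

Summing over $i,j$ and using $Z\mathbf 1=\mathbf 1$ gives

$$\sum_if_i\le\sum_{i,j}Z_{ij}\Big(\frac{\sigma_i^2+\sigma_j^2}2-u_{ij}u_{ji}\Big).$$

Because $\sigma_i^2\le u_{ij}^2+D_{ij}$, the bracket is at most $D_{ij}+\frac12(u_{ij}-u_{ji})^2$.

The function $\sigma\mapsto\sqrt{(\sigma^2-e_{ij}^2)_+}$ vanishes on $[0,e_{ij}]$ and is increasing and concave afterwards. Over an interval of length at most $e_{ij}$, it increases by at most its value at $2e_{ij}$, which is $\sqrt3\,e_{ij}$. By (A.4), the bracket is at most $\frac52D_{ij}$. Since $Z\ge0$, the first claim follows.

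**Step 2. Rounding.** Definition (6) implies

$$s\big(1-y\{j:D_{ij}<s\}\big)_+\le f_i\qquad(s>0).$$

Taking $s=2f_i$, or $s\downarrow0$ when $f_i=0$, shows that the radii are valid input. Taking $s=\delta_t^2/4$ at $t=\pi(i)$ gives $q_t\delta_t^2\le4f_t\le4f_i$. Thus $W\le4\sum_if_i$. Lemma 2 yields $\sum_iD(i,S)\le32\sum_if_i\le80\langle D,Z\rangle$, and (A.2) completes the proof. □

**Lemma 5.** *Let $K$ be translation invariant and of negative type on $\{0,1\}^M$, with $K\le1$ on edges.*

*(i) There are weights $w_A\ge0$, indexed by nonempty $A\subseteq[M]$, with $\sum_Aw_A|A|\le M$ and the following property. Let $Q$ be generated as in (7) by any number $\nu$ of disjoint nonempty blocks. Let $\Pi$ project onto the polynomials in $z$ of degree at most $h\ge0$. Then*

$$\langle K|_Q,\Pi\rangle\le2^{\nu-1}\sum_{A\text{ meets more than }h\text{ blocks}}w_A.$$

*(ii) If $\nu=N$ and $h=\epsilon N$, then $\operatorname{rank}\Pi\le\sqrt c$. Under the Hamming distance, $\{0,1\}^N$ has $\mathrm{OPT}_c\ge2^{N-3}N$.*

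*Proof.* Let $\chi_A(x)=(-1)^{\sum_{l\in A}x_l}$. Translation invariance gives $K(x,x')=\sum_A\widehat K_A\chi_A(x)\chi_A(x')$. Negative type gives $\widehat K_A\le0$ for $A\ne\emptyset$, and the zero diagonal gives $\sum_A\widehat K_A=0$. With $w_A=-2\widehat K_A$,

$$K(x,x')=\sum_{A\ne\emptyset}\frac{w_A}4\big(\chi_A(x)-\chi_A(x')\big)^2.$$

An edge in direction $l$ gives $\sum_{A\ni l}w_A\le1$. Summing over $l$ gives $\sum_Aw_A|A|\le M$.

On $Q$, the function $\chi_A$ is a character in $z$ whose degree is at most the number of blocks met by $A$. Hence $\chi_A^\top(I-\Pi)\chi_A$ vanishes if $A$ meets at most $h$ blocks, and it is always at most $2^\nu$. Equation (A.1) proves (i).

The binary entropy of $\epsilon$ is below $1/64$. Therefore

$$\operatorname{rank}\Pi=\sum_{l\le\epsilon N}\binom Nl\le2^{N/64}\le(2c)^{1/4}\le\sqrt c.$$

The cost of a part $P$ is at least $\min_{j\in P}\sum_{i\in P}D_{ij}$, so $\mathrm{OPT}_c\ge\min_{|S|\le c}\sum_iD(i,S)$. By Hoeffding's inequality, $c$ Hamming balls of radius $N/4$ cover a fraction at most $c\exp(-N/8)\le1/2$ of the cube. This proves (ii). □

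**Lemma 6.** *Let $M$ be a power of two, let $K$ be as in Lemma 5, and let $D$ be the Hamming distance.*

*(i) Suppose $L\ge256$ and $M\ge N$. Let $\Pi_J$ be the projector of degree $\epsilon N$ on $Q_J$. Then*

$$\sum_J\mathrm{OPT}_c(Q_J)\ge2^{N-3}M\Big(1+\log_2\frac MN\Big),\qquad \sum_J\langle K|_{Q_J},\Pi_J\rangle\le2^{N}\frac{11M}{\epsilon N}.$$

*(ii) Instead split every dyadic interval of length at least two into two blocks, and let $\Pi_J$ be the rank-three projector of degree one on the resulting square. Then*

$$\sum_J\mathrm{OPT}_3(Q_J)=\frac M2\log_2M,\qquad \sum_J\langle K|_{Q_J},\Pi_J\rangle\le2M.$$

*Proof.* **Part (i).** On $Q_J$, the dissimilarity is $|J|/N$ times the Hamming distance in $z$. Lemma 5(ii) gives $\mathrm{OPT}_c(Q_J)\ge2^{N-3}|J|$. At each of the $1+\log_2(M/N)$ scales, the lengths $|J|$ sum to $M$. This proves the first inequality.

For the second, fix $A$, and call $J$ *active* if $A$ meets more than $\epsilon N$ of its blocks. Let $n_j\le|A|$ count the dyadic intervals of length $2^j$ that meet $A$.

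Consider an interval $J$ with blocks of length $2^j$. Since $N\ge2^{11}$, it also splits into $\epsilon N/2$ coarse blocks of length $2^{j+11}$. The number of fine blocks met by $A$, minus the number of coarse blocks met, is always nonnegative. It exceeds $\epsilon N/2$ when $J$ is active. Hence at most $2(n_j-n_{j+11})/(\epsilon N)$ intervals are active at this scale. The sum over scales telescopes:

$$\#\{J\text{ active}\}\le\frac{2(n_0+\dots+n_{10})}{\epsilon N}\le\frac{22|A|}{\epsilon N}.$$

Lemma 5(i) and $\sum_Aw_A|A|\le M$ give the second inequality.

**Part (ii).** The square $Q_J$ has side $|J|/2$. An optimal partition into three parts merges two adjacent corners, so $\mathrm{OPT}_3(Q_J)=|J|/2$. Summing over the $\log_2M$ scales gives the identity.

Exactly $n_j-n_{j+1}$ dyadic intervals of length $2^{j+1}$ have both halves meeting $A$. Their total over $j$ is at most $|A|$. Lemma 5(i), with $\nu=2$ and $h=1$, gives $\sum_J\langle K|_{Q_J},\Pi_J\rangle\le2\sum_Aw_A|A|\le2M$. □
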